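# Leave-one-out cross-validation for quadratic penalties under an arbitrary design distribution

Claude

*Autonomous unpublished manuscript*

## 1 Leave-one-out Proof

### The problem

We observe $n\ge 3$ independent copies $(x_i,y_i)$ of

$$y=g^*(x)+\epsilon .$$

The law $\mu$ of $x$ is arbitrary. The function $g^*$ is bounded, and the error is sub-gaussian with conditional variance bounded below.

By a quadratic penalty we mean the squared norm in the reproducing kernel Hilbert space of a positive semidefinite kernel $k_\lambda$. The tuning parameter $\lambda\in\Lambda$ may contain penalty weights, bandwidths, or both. The fit and its leave-one-out score are

$$\hat g_\lambda=\arg\min_g\ \sum_{i=1}^n (y_i-g(x_i))^2+\|g\|_{k_\lambda}^2,\qquad CV(\lambda)=\sum_{i=1}^n\big(y_i-\hat g_{\lambda,-i}(x_i)\big)^2,$$

where $\hat g_{\lambda,-i}$ uses the same kernel and omits observation $i$. This covers ridge regression, smoothing splines with a tiny ridge, and kernel ridge regression.

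In practice one minimizes $CV$ and reports the fit to **all** the data. We measure its error at a new point by

$$L(\lambda)=\int\min\{(\hat g_\lambda-g^*)^2,\,4\}\,d\mu .$$

In units where $|g^*|\le1$, this dominates the squared $L_2(\mu)$ error of $\hat g_\lambda$ clipped to $[-1,1]$. The benchmark $R_m(\lambda)$ is the expected, untruncated squared $L_2(\mu)$ error of the fit to $m$ observations.

Our starting point is the note *Cross-validation Proof*. It argues that tuning $J$ penalty parameters on a validation set $V$ costs about $J\log n/|V|$, and Feng and Simon (2019) prove oracle inequalities of this type. Their $K$-fold bounds have two limitations. They deteriorate as $K$ grows and are vacuous at $K=n$. They also concern the fits to the training folds, or their average. General bounds for the refitted model require additional stability assumptions (Lecué and Mitchell, 2012).

For leave-one-out, the closest results are these:

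- Li (1987) and Andrews (1991) prove asymptotic optimality for the error at the design points, under conditions on the smoother matrices or their leverages.
- Stability bounds (Bousquet and Elisseeff, 2002) allow any design distribution. Their additive error is at least of order $n^{-1/2}$ and grows as the penalty weakens.
- Patil et al. (2021), and Misiakiewicz and Saeed (2024) for generalized cross-validation, treat the error at a new point under independence or concentration assumptions on the features.

We show that, for quadratic penalties, leave-one-out gives oracle inequalities for the full-sample fit. The leading constant is arbitrarily close to one, and the design needs no density, eigenvalue or concentration condition.

The bounds involve one observable quantity. The vector of leave-one-out predictions is $W_\lambda y$, where $W_\lambda$ has zero diagonal and depends only on the covariates. If $H$ is the hat matrix of the full fit, then

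$$\|W_\lambda\|\le \frac1{1-\max_iH_{ii}}\le 1+\max_i k_\lambda(x_i,x_i). \tag{1}$$

Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ will be the Euclidean norm. Put

$$h_i=\hat g_{\lambda,-i}(x_i)-g^*(x_i),\qquad \Delta(\lambda)=CV(\lambda)-|\epsilon|^2 .$$

Minimizing $\Delta$ is the same as minimizing $CV$. Assumptions (A1) and (A2) are listed after the theorems.

**Theorem 1.** *Assume (A1). Fix any kernel, $a\in(0,1)$ and $t\ge1$. With probability at least $1-Ce^{-t}\log n$,*

$$\max\{nL,\ |h|^2\}\le(1+a)\Delta+Ca^{-7}(1+\|W\|)\,t .$$

**Theorem 2.** *Assume (A1) and fix $a\in(0,1)$.*

*(i) Let $\Lambda$ be a $J$-parameter family satisfying (A2), and let $\hat\lambda$ minimize $CV$. Then*

$$EL(\hat\lambda)\le(1+a)\inf_{\lambda\in\Lambda}R_{n-1}(\lambda)+C_a\big(1+E\|W_{\hat\lambda}\|\big)\frac{J\log\Gamma}{n}.$$

*(ii) For the same family, let $\hat\lambda$ minimize $CV(\lambda)+\rho\|W_\lambda\|$, where $\rho\ge C_aJ\log\Gamma$. Then*

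$$EL(\hat\lambda)\le(1+a)\inf_{\lambda\in\Lambda}R_{n-1}(\lambda)+C_a\frac{\rho^2}{n}.$$

*(iii) Let $\Lambda$ consist of $N$ arbitrary kernels, and let $\hat\lambda$ minimize $CV$. Suppose the conditional density of $\epsilon$ is bounded. For every $\alpha\in(0,1)$ there is an event $\mathcal E$ of probability at least $1-\alpha$ such that*

$$E\big[L(\hat\lambda)1_{\mathcal E}\big]\le(1+a)\min_{\lambda\in\Lambda}R_{n-1}(\lambda)+C_a\frac{(N/\alpha)^2\log^2(Nn/\alpha)}{n}.$$

The number $\Gamma$ is typically polynomial in $n$. By (1), part (i) then has the near-parametric remainder $J\log n/n$ whenever leverages stay away from one. Parts (ii) and (iii) need no leverage condition, so they allow fits that nearly interpolate.

Section 2.4 shows that the factor involving $\|W_{\hat\lambda}\|$ cannot be dropped from (i). Section 2.3 gives a constant-factor result for $K$-fold cross-validation with refitting, under an observable restriction. All the proofs use linearity in $y$, so they do not cover the lasso.

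### Other Assumptions

- **(A1)** Units are chosen so that $|g^*|\le1$ and $E[e^{s\epsilon}\mid x]\le e^{s^2/2}$ for all $s$. In addition, $\mathrm{Var}(\epsilon\mid x)\ge\nu>0$. Kernels are measurable and nonrandom, and may depend on $n$.
- **(A2)** For some $\Gamma\ge n$, the set $\Lambda\subset[-\Gamma,\Gamma]^J$ is compact. There is a function $G\ge0$ with $\int G^2d\mu\le\Gamma$ such that

$$|k_\lambda(x,x')|\le G(x)G(x'),\qquad |k_\lambda(x,x')-k_{\lambda'}(x,x')|\le G(x)G(x')\|\lambda-\lambda'\|_\infty .$$

Minimizers are chosen measurably. Constants $C$ depend only on $\nu$. Constants $C_a$ depend also on $a$ and, in part (iii), on the density bound. Both may change from line to line.

### Proof

The idea is to write the full-sample fit exactly as a sum of two fits, each of which omits a random set of observations. Each piece can then be validated on the set it omits. Steps 1–5 concern one kernel, and we take $a\le1/4$ until the final rescaling.

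#### Step 1: Express deletion as imputation

Let $\mathbf K$ be the kernel matrix and $A=(I+\mathbf K)^{-1}=I-H$. For $S\subset\{1,\dots,n\}$, the fit to responses $v\in\mathbb R^n$ on $S$ is

$$f_S[v](x)=\sum_{j\in S}k(x,x_j)\big((I+\mathbf K_{SS})^{-1}v_S\big)_j .$$

We write $f[v]$ when $S$ is the whole sample, so that $\hat g=f[y]$. The leave-one-out lemma of Craven and Wahba (1979) holds for any set $U$:

$$(Av)_U=0\iff v_i=f_{U^c}[v](x_i)\ \text{ for all } i\in U,\qquad\text{and then } f[v]=f_{U^c}[v]. \tag{2}$$

Indeed, both conditions say that the coefficient vector of $f_{U^c}[v]$, extended by zero, solves $(I+\mathbf K)z=v$.

Taking $U=\{i\}$ gives $W=I-\mathrm{diag}(A)^{-1}A$. Thus $(Av)_U=0$ if and only if $(v-Wv)_U=0$. Also, $0\preceq A\preceq I$ implies $\|\mathrm{diag}(A)-A\|\le1$, and Cauchy–Schwarz gives $A_{ii}\ge1/(1+\mathbf K_{ii})$. This proves (1).

#### Step 2: Control the noise

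This step is the classical fixed-design calculation, as in Li (1987), with exponential tails. Identify $g^*$ with its vector of sample values. Then $h=W\epsilon+d$, where $d=Wg^*-g^*$. Set

$$\omega=\|W\|,\qquad F=\|W\|_F^2,\qquad D=\sqrt{Ft}+(1+\omega)t .$$

Condition on the covariates. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) says that for a fixed matrix $M$, with probability at least $1-2e^{-t}$,

$$|\epsilon^TM\epsilon-E\epsilon^TM\epsilon|\le C\big(\|M\|_F\sqrt t+\|M\|t\big).$$

In particular, with the same probability,

$$\epsilon^TM\epsilon\le C(\mathrm{tr}\,M+\|M\|t)\qquad\text{if }M\succeq0. \tag{3}$$

Apply Hanson–Wright to $W$ and $W^TW$, and the sub-gaussian tail bound to two linear forms. With probability at least $1-Ce^{-t}$,

$$|\epsilon^TW\epsilon|\le CD,\qquad \tfrac\nu2F-C\omega^2t\le|W\epsilon|^2\le C(F+\omega^2t),$$

$$|d^T\epsilon|\le|d|\sqrt{2t},\qquad |d^TW\epsilon|\le\omega|d|\sqrt{2t}.$$

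The last inequality gives $|h|^2\ge|W\epsilon|^2-2\omega^2t$. Hence

$$F+|W\epsilon|^2\le C(|h|^2+\omega^2t),\qquad D\le C\big(|h|\sqrt t+(1+\omega)t\big). \tag{4}$$

Since $|d|\le|h|+|W\epsilon|$, we also get $|\epsilon^Th|\le C(|h|\sqrt t+(1+\omega)t)$. As $\Delta=|h|^2-2\epsilon^Th$, it follows that

$$(1-a)|h|^2\le\Delta+Ca^{-1}(1+\omega)t. \tag{5}$$

We will need two moment bounds as well. Given the covariates, $|h|^2$ has mean at least $\nu F+|d|^2$. Because $W$ has zero diagonal, $(\epsilon^Th)^2$ has conditional mean at most $4F+2|d|^2$. Unconditionally, $E|h|^2=nR_{n-1}$. Therefore

$$E\Delta_+\le(1+a)nR_{n-1}+C/a,\qquad E\|W\|^2\le nR_{n-1}/\nu. \tag{6}$$

The main task is to pass from $h$ to the error of the full fit at a new point. Steps 3–5 show that, with probability at least $1-Ce^{-t}\log n$,

$$nL\le(1+Ca)|h|^2+Ca^{-3}D. \tag{7}$$

#### Step 3: Choose two weakly interacting validation sets

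Let $\delta$ be the largest power of $1/2$ that is at most $at/(8D)$. Then

$$\delta\le\frac{a}{8(1+\omega)},\qquad \delta F\le\frac{aD}8,\qquad t\le\frac{16\,\delta D}a. \tag{8}$$

If $\delta<1/n$, then $D\ge an/16$, and (7) holds because $L\le4$. So assume $\delta\ge1/n$.

Assign each index independently to $V_1$ with probability $\delta$, to $V_2$ with probability $\delta$, and otherwise to neither. Call this law $\Pi$, and put $V=V_1\cup V_2$. Let $Q$ be $\Pi$ conditioned on

$$\|W_{VV}\|\le a .$$

The law $Q$ depends on the data only through the covariates. Lemma 1 in Section 2.1, with $p=2\delta$ and $\eta=a$, bounds the relative entropy by $\mathrm{KL}(Q\|\Pi)\le32\delta^2F/a^2$. By (8),

$$\mathrm{KL}(Q\|\Pi)+t\le20\,\delta D/a. \tag{9}$$

The conditioning event depends only on $V$ and is decreasing in $V$. Harris's inequality says that under a product law, decreasing events are positively correlated with each other and negatively correlated with increasing events. Thus $Q(i\in V_1)\le\delta$, and $Q(i,j\in V)\le4\delta^2$ for $i\ne j$. Consequently

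$$E_Q|h_{V_1}|^2\le\delta|h|^2,\qquad E_Q\|W_{VV}\|_F^2\le4\delta^2F\le a\delta D/2. \tag{10}$$

Finally, write $E_Q|W_{VV_1}\epsilon_{V_1}|^2=\epsilon^TM\epsilon$. The matrix $M\succeq0$ depends only on the covariates, with $\mathrm{tr}\,M\le a\delta D/2$ and $\|M\|\le a^2\delta$. By (3), with probability at least $1-2e^{-t}$,

$$E_Q|W_{VV_1}\epsilon_{V_1}|^2\le Ca\delta D. \tag{11}$$

#### Step 4: Split the full fit into two hold-out fits

Fix a split in the support of $Q$. Write $v1_S$ for $v$ with its entries outside $S$ set to zero. Let $r=y-Wy=\epsilon-h$. Define vectors $c$ and $u$, supported on $V$, by

$$c_V=(I-W_{VV})^{-1}W_{VV_1}r_{V_1},\qquad u=r1_{V_1}+c .$$

Since $\|W_{VV}\|\le a$, inequalities (10) and (11) give

$$E_Q|c|^2\le C\delta\,(aD+a^2|h|^2). \tag{12}$$

By construction, $(I-W)u$ equals $r$ on $V_1$ and zero on $V_2$. So (2) applies to $y-u$ with $U=V_1$, and to $u$ with $U=V_2$. Since $\hat g=f[y-u]+f[u]$, we obtain

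$$\hat g=g_1+g_2,\qquad g_1=f_{V_1^c}\big[y-c1_{V_2}\big],\qquad g_2=f_{V_2^c}\big[\epsilon1_{V_1}+(c-h)1_{V_1}\big].$$

The same identity (2) gives the values of each piece on the set it omits:

$$g_1(x_i)-g^*(x_i)=h_i-c_i\quad(i\in V_1),\qquad g_2(x_i)=c_i\quad(i\in V_2). \tag{13}$$

Given the split, each piece depends on its omitted observations only through an adjustment of its responses, namely $-c1_{V_2}$ or $(c-h)1_{V_1}$. The next step pays for these adjustments and for the dependence of $Q$ on the data.

#### Step 5: Validate both pieces

Write $\|e\|_{[\beta]}^2=\int\min\{e^2,\beta^2\}d\mu$. This functional satisfies the triangle inequality, and $L=\|\hat g-g^*\|_{[2]}^2$.

We apply Lemma 2 in Section 2.2 twice, with $\beta=2$, $\kappa=4/a$ and $s^2=a^{-3}$:

| | held-out set $U$ | adjustable set $S$ | base function $e$ | adjustment $v$ | resulting $e_v$ |
|---|---|---|---|---|---|
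| first | $V_1$ | $V_2$ | $f_{V_1^c}[y]-g^*$ | $-c_{V_2}$ | $g_1-g^*$ |
| second | $V_2$ | $V_1$ | $f_{V_2^c}[\epsilon1_{V_1}]$ | $(c-h)_{V_1}$ | $g_2$ |

In both cases $w_j$ is $f_{U^c}$ applied to the $j$th unit vector. Because $\delta$ depends on the data, we apply the lemma for every power of $1/2$ in $[1/n,1/4]$. The total failure probability is at most $2e^{-t}\log_2n$.

By (2), the matrix $(w_j(x_i))_{i\in U,j\in S}$ equals $(I-W_{UU})^{-1}W_{US}$ on the support of $Q$. So (10) gives

$$s^2E_Q\sum_{i\in U,\,j\in S}w_j(x_i)^2\le\delta D/a^2 .$$

Next we replace the random size $\#U$ by $\delta n$. Let $Z=((1-a)\delta n-\#U)_+$. Under $\Pi$ the size is binomial, so

$$E_\Pi e^{aZ}\le1+\exp\{a(1-a)\delta n-(1-e^{-a})\delta n\}\le2 .$$

The variational inequality $E_QY\le\mathrm{KL}(Q\|\Pi)+\log E_\Pi e^Y$ and (9) give $E_QZ\le20\delta D/a^2$. Moreover,

$$\#U\,\|e_v\|_{[2]}^2\ge(1-a)\delta n\|e_v\|_{[2]}^2-4Z .$$

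Lemma 2 therefore yields, in both cases,

$$(1-a)^2\delta n\,E_Q\|e_v\|_{[2]}^2\le E_Q\sum_{i\in U}e_v(x_i)^2+2a^2E_Q|v|^2+C\delta D/a^2 .$$

Insert (10), (12) and (13). In the first case, use $(h_i-c_i)^2\le(1+a)h_i^2+(2/a)c_i^2$. After dividing by $\delta$,

$$nE_Q\|g_1-g^*\|_{[2]}^2\le(1+Ca)|h|^2+CD/a^2,\qquad nE_Q\|g_2\|_{[2]}^2\le Ca^2|h|^2+CD/a^2 .$$

For every split in the support of $Q$,

$$L\le(1+a)\|g_1-g^*\|_{[2]}^2+(2/a)\|g_2\|_{[2]}^2 .$$

Averaging over $Q$ proves (7).

By (4), $Ca^{-3}D\le a|h|^2+Ca^{-7}(1+\omega)t$. Combining this with (5) and (7), and replacing $a$ by $a/C$, proves Theorem 1. ∎

#### Step 6: Pass to the selected parameter

Assume (A2). By Markov's inequality, with probability at least $1-3/n^2$ we have $\max_iG(x_i)^2\le\Gamma^4$ and $|y|\le\Gamma^2$. On this event, for every $S$:

- the matrix $(I+\mathbf K_{SS})^{-1}$ has norm at most one and is $\Gamma^5$-Lipschitz in $\lambda$;
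- the vector $(k_\lambda(x,x_j))_{j\in S}$ has norm and Lipschitz constant at most $\Gamma^3G(x)$.

It follows that $W_\lambda$, $CV(\lambda)$ and $nL(\lambda)$ are $\Gamma^{C}$-Lipschitz. So $\Lambda$ has a nonrandom net of at most $\Gamma^{CJ}$ points that approximates all three to within $1/4$.

Apply Theorem 1 at each net point with $t=CJ\log\Gamma$. With probability at least $1-C/n$,

$$nL(\lambda)\le(1+a)\Delta(\lambda)+C_a(1+\|W_\lambda\|)J\log\Gamma\qquad\text{for all }\lambda\in\Lambda. \tag{14}$$

The exceptional event adds at most $C/n$ to $EL(\hat\lambda)$. In each part below, $\lambda$ is a fixed comparator, and we replace $a$ by $a/C$ at the end.

*Part (i).* Use (14) at $\hat\lambda$, then $\Delta(\hat\lambda)\le\Delta(\lambda)_+$, then (6).

*Part (ii).* By (14) and the definition of $\hat\lambda$,

$$nL(\hat\lambda)\le(1+a)\big(\Delta(\lambda)_++\rho\|W_\lambda\|\big)+\rho .$$

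By (6), $\rho E\|W_\lambda\|\le anR_{n-1}(\lambda)+C\rho^2/a$. Taking expectations gives the claim.

*Part (iii).* Let $p$ and $q$ be top left and right singular vectors of $W_\lambda$. Then $|h|\ge|\omega\,q^T\epsilon+p^Td|$. If independent variables have densities bounded by $B$, any linear combination with a unit coefficient vector has density at most $\sqrt2B$ (Rudelson and Vershynin, 2015, Theorem 1.2). Hence, with probability at least $1-\alpha/2$, all $N$ kernels satisfy

$$\omega\le C(N/\alpha)|h|,$$

where $C$ now depends on the density bound.

Take $t=C\log(Nn/\alpha)$, so that Theorem 1 holds for all $N$ kernels with probability at least $1-\alpha/2$. Let $\mathcal E$ be the intersection of these two events. On $\mathcal E$, the quantity $Y=\max\{nL,|h|^2\}$ satisfies, for every kernel,

$$Y\le(1+a)\Delta+C_at+C_a(N/\alpha)t\sqrt Y .$$

Thus $(1-a)Y\le(1+a)\Delta+C_a(N/\alpha)^2t^2$. Use this at $\hat\lambda$ and conclude with (6), as in part (i). This proves Theorem 2. ∎

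## 2 Lemmas

### 2.1 Random principal submatrices with small norm

Matrices with zero diagonal have large principal submatrices of small norm (Bourgain and Tzafriri, 1987). Step 3 needs a lower bound on the probability that a random submatrix is one of them. We obtain it from an expected determinant, a device suggested by the method of Marcus, Spielman and Srivastava (2015).

**Lemma 1.** *Let $W$ be a real square matrix with zero diagonal, and let $\eta>0$. Let $V$ contain each index independently with probability $p$, where $p\|W\|\le\eta/4$. Then*

$$\Pr(\|W_{VV}\|\le\eta)\ge\exp\big(-8p^2\|W\|_F^2/\eta^2\big).$$

**Proof**

First let $T$ be Hermitian with zero diagonal and $p\|T\|\le1/2$. For $q\in[0,1]^n$, put

$$M(q)=I-\mathrm{diag}(q)^{1/2}\,T\,\mathrm{diag}(q)^{1/2}.$$

Let $\Psi(q)=\det M(q)$ if $M(q)$ is positive definite, and $\Psi(q)=0$ otherwise.

We claim that $\Psi$ is convex in each coordinate $q_i$. Let $M'$ be $M(q)$ without row and column $i$, which does not depend on $q_i$. If $M'$ is not positive definite, then $\Psi$ vanishes for every $q_i$. Otherwise the Schur complement formula gives

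$$\Psi(q)=\det M'\cdot(1-\gamma q_i)_+$$

for some $\gamma\ge0$ that does not depend on $q_i$. This proves the claim.

Jensen's inequality, applied one coordinate at a time, gives $E\Psi(1_V)\ge\det(I-pT)$. On the other hand, $M(1_V)$ has unit diagonal, so Hadamard's inequality gives $\Psi(1_V)\le1\{T_{VV}\prec I\}$. Using $\mathrm{tr}\,T=0$ and $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, we obtain

$$\Pr(T_{VV}\prec I)\ge\det(I-pT)\ge\exp(-p^2\|T\|_F^2).$$

Apply this to the four matrices $\pm(W+W^T)/\eta$ and $\pm\mathrm i(W-W^T)/\eta$. Their squared Frobenius norms sum to $8\|W\|_F^2/\eta^2$. The four events are decreasing in $V$. By Harris's inequality, their intersection has probability at least the product of their probabilities. On the intersection, $\|W_{VV}\|\le\eta$. ∎

### 2.2 A hold-out bound with adjustable responses

The next lemma is a PAC-Bayesian bound with Gaussian perturbations, in the manner of Langford and Shawe-Taylor (2002) and Audibert and Catoni (2011).

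Let $\Pi$ be a nonrandom law on pairs $(U,S)$ of disjoint index sets. For each pair, let $e$ and $w_j$, $j\in S$, be functions of $x$ determined by the observations outside $U$. For $v\in\mathbb R^S$, put $e_v=e+\sum_{j\in S}v_jw_j$.

**Lemma 2.** *Fix $s,\beta,t>0$ and $\kappa\ge2\beta^2$. With probability at least $1-e^{-t}$, the following holds simultaneously for all laws $Q$ on pairs and all choices $v=v(U,S)$:*

$$\Big(1-\frac{\beta^2}{2\kappa}\Big)E_Q\big[\#U\,\|e_v\|_{[\beta]}^2\big]\le E_Q\Big[\sum_{i\in U}e_v(x_i)^2+s^2\!\!\sum_{i\in U,\,j\in S}\!\!w_j(x_i)^2+\frac{\kappa|v|^2}{2s^2}\Big]+\kappa\big(\mathrm{KL}(Q\|\Pi)+t\big).$$

**Proof**

Let $\psi(z)=\kappa(1-e^{-z^2/\kappa})$. For $\xi\in\mathbb R^S$, define

$$Y(U,S,\xi)=\frac1\kappa\Big(\#U\int\psi(e_\xi)\,d\mu-\sum_{i\in U}e_\xi(x_i)^2\Big).$$

Fix $(U,S,\xi)$ and condition on the observations outside $U$. With $m=\kappa^{-1}\int\psi(e_\xi)d\mu$, the conditional mean of $e^Y$ is $(e^m(1-m))^{\#U}\le1$.

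Average $e^Y$ over $(U,S)\sim\Pi$ and $\xi\sim N(0,s^2I)$. By Markov's inequality, this average is at most $e^t$ with probability at least $1-e^{-t}$. On that event, apply the variational inequality with $(U,S)\sim Q$ and $\xi\sim N(v,s^2I)$:

$$E_QE_\xi Y\le\mathrm{KL}(Q\|\Pi)+E_Q\frac{|v|^2}{2s^2}+t .$$

We have $E_\xi\, e_\xi(x_i)^2=e_v(x_i)^2+s^2\sum_jw_j(x_i)^2$. It remains to bound $E_\xi\psi(e_\xi(x))$ from below. Put

$$z=e_v(x),\qquad q=\frac{2s^2}{\kappa}\sum_jw_j(x)^2,\qquad \zeta=\frac{\min\{z^2,\beta^2\}}\kappa\le\frac12 .$$

A Gaussian integral gives

$$E_\xi e^{-e_\xi(x)^2/\kappa}=(1+q)^{-1/2}e^{-z^2/(\kappa(1+q))}\le(1+q)^{-1/2}e^{-\zeta/(1+q)}\le e^{-\zeta}.$$

The last step holds because the preceding expression is nonincreasing in $q\ge0$ when $\zeta\le1/2$. Hence

$$E_\xi\psi(e_\xi(x))\ge\kappa(1-e^{-\zeta})\ge\Big(1-\frac{\beta^2}{2\kappa}\Big)\min\{z^2,\beta^2\}.$$

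Integrating over $x$ finishes the proof. ∎

### 2.3 K-fold cross-validation with refitting

Let $I_1,\dots,I_K$ be fixed folds of equal size, with $K\ge2$. In this section, $W_\lambda y$ is the vector of out-of-fold predictions, and $CV$, $\Delta$ and $h$ are defined from it. The loss $L$ still refers to the full-sample fit.

Call $\lambda$ *admissible* if $\|W_\lambda\|\le(K-1)/2$. This condition can be checked from the covariates.

**Proposition 3.** *Assume (A1) and (A2). Let $\hat\lambda$ minimize $CV$ among admissible parameters, and let it be arbitrary if there are none. Then*

$$EL(\hat\lambda)\le C\inf_{\lambda\in\Lambda}\Big\{R_{n-n/K}(\lambda)+\Pr(\lambda\text{ is not admissible})\Big\}+C\,\frac{K^2J\log\Gamma}{n}.$$

**Proof**

*Step 1: Write the refit as an average of fold fits.* Fix a kernel, and consider samples with $\|W\|\le\frac34(K-1)$. By (2), for every $z\in\mathbb R^n$,

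$$f_{I_k^c}[z]=f\big[z-(z-Wz)1_{I_k}\big].$$

Averaging over $k$ shows that

$$\hat g=\frac1K\sum_{k=1}^Kf_{I_k^c}[z]\qquad\text{whenever}\qquad\big((K-1)I+W\big)z=Ky .$$

The solution is $z=y+\epsilon/(K-1)+v$, where

$$\big((K-1)I+W\big)v=-h-\frac{W\epsilon}{K-1}.$$

Hence $(K-1)|v|\le4(|h|+|W\epsilon|)$. The out-of-fold errors of these fits are $Wz-g^*=-(K-1)v$.

*Step 2: Validate each fold.* For real numbers $b_k$ with mean $\bar b$,

$$\min\{\bar b^2,4\}\le K^{-1}\sum_k\min\{b_k^2,4K\}.$$

This is Jensen's inequality if every $b_k^2\le4K$. Otherwise the right side is at least $4$.

Apply Lemma 2 to each fixed pair $(U,S)=(I_k,I_k^c)$. Take $e=f_{I_k^c}[y+\epsilon/(K-1)]-g^*$, $\beta^2=4K$, $\kappa=8K$ and $s=1$, with $w_j$ as in Step 5. Summing over $k$ gives, outside an event of probability $Ke^{-t}$,

$$\tfrac34\,nL\le5K^2|v|^2+\|W\|_F^2+8K^2t .$$

*Step 3: Conclude.* Step 2 of the main proof used only that $W$ has zero diagonal and depends on the covariates alone. So (4)–(6) hold here, with $R_{n-n/K}$ in (6). They give $nL\le C\Delta_++CK^2t$.

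The net in Step 6 extends this bound to all admissible $\lambda$, with $t=CJ\log\Gamma$. This is allowed because an approximating net point has $\|W\|\le\frac12(K-1)+\frac14\le\frac34(K-1)$.

Finally, fix a comparator $\lambda$. When it is admissible, use $\Delta(\hat\lambda)\le\Delta(\lambda)$ and (6). Otherwise use $L\le4$. ∎

### 2.4 One tuning parameter can defeat leave-one-out

For hold-out validation, polynomially Lipschitz dependence on $\lambda$ is enough for a near-parametric remainder. For leave-one-out it is not.

**Proposition 4.** *There are problems satisfying (A1) and (A2), with $J=1$, $\nu=1$, $\Gamma=2n^{13}$ and $\inf_\lambda R_{n-1}(\lambda)=0$, that have the following property. With probability tending to one, every minimizer of the leave-one-out score has squared $L_2(\mu)$ error at least $0.1$, even after clipping to $[-1,1]$.*

**Proof**

Let $x\sim N(0,I_n)$ and $g^*=0$, with independent $N(0,1)$ errors. For $\lambda\in[0,\pi]$, put

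$$b_\lambda=(\cos\lambda,\sin\lambda,0,\dots,0)^T,\qquad k_\lambda(x,x')=n^{12}\,x^T(I-b_\lambda b_\lambda^T)x' .$$

This is ridge regression restricted to $\theta\perp b_\lambda$. Add the isolated point $\lambda=4$ with $k_4=0$, which has zero risk. Then (A2) holds with $G(x)^2=2n^{12}|x|^2$.

Let $X$ be the $n\times n$ design matrix. Standard Gaussian estimates (see Edelman, 1988, for the inverse) give, with probability tending to one,

$$0.9\sqrt n\le|y|\le1.1\sqrt n,\qquad\|X\|\le2.5\sqrt n,\qquad\|X^{-1}\|\le n .$$

Put $\theta^\circ=X^{-1}y$, and choose the almost surely unique $\lambda\in[0,\pi)$ with $b_\lambda\perp\theta^\circ$. The minimum of the penalized criterion is $y^TAy$, and $\theta^\circ$ is feasible. Therefore

$$|Ay|^2\le y^TAy\le n^{-12}|\theta^\circ|^2\le2n^{-9}.$$

The unit vector $z$ in the direction $X^{-T}b_\lambda$ satisfies $\mathbf Kz=0$. Hence $A_{ii}\ge z_i^2$. For an orthogonal matrix $O$, the map $(X,y)\mapsto(OX,Oy)$ preserves the law of the data, fixes $\lambda$, and sends $z$ to $Oz$. So $z$ is uniform on the sphere, and $\min_i|z_i|\ge n^{-2}$ with probability tending to one. Then

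$$CV(\lambda)=\sum_i(Ay)_i^2/A_{ii}^2\le2/n .$$

Every minimizer thus has $CV\le1$. Since $A_{ii}\le1$, its coefficient vector satisfies $|y-X\hat\theta|\le1$. This forces $|\hat\theta|\ge(|y|-1)/\|X\|\ge1/3$ for large $n$. The error of the clipped fit is at least $E\min\{Z^2/9,1\}>0.1$, where $Z\sim N(0,1)$. ∎

## 3 Examples

We assume (A1) throughout. In none of the examples does $g^*$ have to lie in the model.

### Ridge Regression with $J$ Blocks

$$\hat\theta(\lambda)=\arg\min_\theta\ \frac1n\sum_i(y_i-x_i^T\theta)^2+\sum_{j=1}^J\lambda_j|\theta^{(j)}|^2$$

The kernel is $k_\lambda(x,x')=\sum_j\langle x^{(j)},x'^{(j)}\rangle/(n\lambda_j)$. Suppose $|x|^2\le B$ and $\Lambda=[\lambda_{min},\lambda_{max}]^J$, with $B$, $\lambda_{max}$ and $1/\lambda_{min}$ at most polynomial in $n$. Then $\log\Gamma=O(\log n)$, and (1) gives $\|W_\lambda\|\le1+B/(n\lambda_{min})$. By Theorem 2(i), ordinary leave-one-out satisfies

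$$EL(\hat\lambda)\le(1+a)\inf_\lambda R_{n-1}(\lambda)+O\left(\Big(1+\frac B{n\lambda_{min}}\Big)\frac{J\log n}n\right).$$

The number of features and the dependence among them are unrestricted. For smaller $\lambda_{min}$ in the polynomial range, the rule in Theorem 2(ii) has remainder $O(J^2\log^2n/n)$.

### Additive Smoothing Splines (with a tiny ridge)

Let $x\in[0,1]^J$ and $g(x)=\sum_jg_j(x^{(j)})$. For $0<w\le1$, use the penalty

$$n\sum_{j=1}^J\lambda_j\Big(\int_0^1 (g_j'')^2+w\big(g_j(0)^2+g_j'(0)^2\big)\Big).$$

The kernel is

$$k_\lambda(x,x')=\sum_j\frac1{n\lambda_j}\Big(\frac{1+x^{(j)}x'^{(j)}}w+\int_0^1(x^{(j)}-s)_+(x'^{(j)}-s)_+\,ds\Big).$$

For polynomial ranges of the $\lambda_j$, we have $\log\Gamma=O(\log(nJ/w))$. Theorem 2(ii) gives the remainder $O(J^2\log^2(nJ/w)/n)$. The covariates may be tied, clustered, or functions of one another.

For fixed $J$ and $w$, this remainder is negligible against an oracle risk of order $n^{-4/5}$. If the errors have bounded density, the same is true of the remainder in Theorem 2(iii), for fixed $\alpha$ and ordinary leave-one-out on a grid of $n^{o(1)}$ points.

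### Gaussian Kernel with One Bandwidth per Covariate

Let $x\in[0,1]^p$ with $p\le n$, and take

$$k_\lambda(x,x')=\frac1{n\lambda_0}\exp\Big(-\sum_{j=1}^p\lambda_j\big(x^{(j)}-x'^{(j)}\big)^2\Big),\qquad\lambda_0\in[1/n,1],\quad\lambda_j\in[0,n].$$

Then (A2) holds with $G^2=\Gamma=2n$. Since $k_\lambda\le1$, we have $\|W_\lambda\|\le2$ for every sample and every $\lambda$. Minimizing the ordinary leave-one-out score jointly over all $p+1$ parameters therefore gives, for every design distribution on $[0,1]^p$,

$$EL(\hat\lambda)\le(1+a)\inf_\lambda R_{n-1}(\lambda)+C_a\frac{p\log n}n .$$
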